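# Lower Bounds for Warm-Starting L♮-Convex Function Minimization with Arbitrary Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good prediction can shorten the search for a minimizer. Sakaue and Oki (2022) showed that a prediction with $\ell_\infty$-error $\eta$ lets steepest descent minimize an L♮-convex function of $n$ variables with $O(\eta)$ calls to a local solver. We prove that no black-box use of a solver, including scaling and fusion moves, does substantially better when $\eta\le n$. In our model, a call may choose arbitrary candidate labels for every variable and add an arbitrary function to the objective. It is answered exactly and costs its total number of labels. Every randomized algorithm has cost $\Omega(n\eta/\log^2\eta)$, even if it only has to reduce the error to below $\eta/10$, while steepest descent has cost $O(n\eta)$. For $\eta\ge n$, we prove an $\Omega(n^2\log\eta/\log^4 n)$ bound, which nearly matches classical scaling. Allowing $Q$ parallel calls at the price of one weakens these bounds by only an $O(\log 2Q)$ factor. The hard instances come from a general method for turning min–max programs into L♮-convex functions.

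## 1 Introduction

When similar optimization instances arrive one after another, earlier solutions can be turned into a prediction for the next one. Dinitz et al. [6] proved that such predictions speed up the Hungarian method. Sakaue and Oki [16] explained this effect through discrete convex analysis (DCA). Suppose a prediction lies within $\ell_\infty$-distance $\eta$ of a minimizer of an L- or L♮-convex function. After projecting it onto the feasible region, their framework finds a minimizer in $O(T_{\rm loc}\,\eta)$ time. Here $T_{\rm loc}$ is the running time of a black-box solver that picks the best point of the form $p\pm\mathbf 1_X$.

Such a solver can usually do much more than take unit steps, because restricting the objective to any two labels per variable gives a submodular minimization problem. Scaling uses the labels $\{p_i,p_i+\alpha\}$. Move-making algorithms in computer vision use other label pairs [2, 11], and one can also solve over whole ranges of labels [9] or add a proximal penalty. For separable objectives, large moves reduce the number of calls to $O(\log\eta)$. In general, however, the known analysis of scaling helps only when $\eta>n$. This leaves a question about the case of good predictions: *can a better use of the solver beat the linear dependence on the prediction error?*

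**Our contribution** is a negative answer, up to logarithmic factors. We consider a solver that minimizes $g+h$, where $g$ is the objective and $h$ is any function chosen by the caller. The function $h$ may take the value $+\infty$ and need not be convex or submodular. A call costs the number of (variable, label) pairs that $h$ permits. Table 1 shows that the optimal total cost is $n^2\log(1+\eta/n)$ up to a factor polylogarithmic in $\min\{n,\eta\}$.

**Table 1.** Total cost of solver calls with $n$ variables and prediction error at most $\eta$.

| Error | Known upper bound | Our lower bound |
|---|---|---|
| $\eta\le n$ | $O(n\eta)$, steepest descent | $\Omega(n\eta/\log^2\eta)$ |
| $\eta\ge n$ | $O(n^2\log(2\eta/n))$, scaling | $\Omega(n^2/\log^2n+n^2\log\eta/\log^4n)$ |

In particular, for $\eta\le n$, an algorithm that offers $k$ labels per variable needs $\Omega(\eta/(k\log^2\eta))$ calls, however it chooses them.

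Natural hard instances for local oracles are easy in this model. For example, $\max_i(p_i-p_i^*)_++\max_i(p_i^*-p_i)_+$ is minimized with $O(\log\eta)$ calls on grids with a constant number of labels per variable, since a best grid point is close to $p^*$. We need a function whose best grid point reveals little about $p^*$, for every small grid and every added penalty.

Our function tests coordinates against secret targets in a secret order. It maintains an interval, called the *window*, that shrinks when a test is missed. Once the window becomes a point, all later tests are invisible. A solver with few labels has to miss targets, and it cannot tell on which side a miss is harmless. Its rounding errors therefore accumulate and soon close the window.

### 1.1 Related work

**Warm-starts and L♮-convex minimization.** The framework of [16] has been extended to multiple optimal solutions [17] and to M-convex functions [15]. The lower bound in [17] concerns the regret of learning predictions. Tight iteration counts for steepest descent are known [10, 14], but they do not constrain other algorithms. Special objectives, such as energies with linear smoothness terms, can be minimized in about the time of one minimum cut [8]. We know of no earlier lower bound against arbitrary moves.

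**Oracle lower bounds.** Submodular minimization needs $\Omega(n)$ subgradients [5], and $\Omega(n/\log n)$ rounds of polynomially many evaluations [4]. Those instances lie on $\{0,1\}^n$, so one call to our solver solves them. In continuous optimization, lower bounds are known for oracles that optimize over a ball of fixed radius: for Euclidean balls [3], and for $\ell_p$-balls against zero-respecting algorithms [1]. Our solver has no radius restriction.

**Techniques.** Hiding later layers behind earlier ones with rapidly decreasing weights is an idea used for submodular functions by Chakrabarty et al. [4]. Encoding a monotone circuit with such weights goes back at least to the P-completeness of maximum flow [7]. Our tie-breaking argument is a variant of the isolation lemma [12].

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and let $\mathbf 1_X$ be the indicator vector of $X\subseteq V$. For a closed interval $I$, let $\operatorname{clip}(x,I)$ be the point of $I$ nearest to $x$, and $\operatorname{dist}(x,I)$ its distance from $x$. We write $\operatorname{dom}g$ for the set on which $g$ is finite.

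### 2.1 Background on discrete convex analysis

A function $g:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ with nonempty domain is *L♮-convex* if
$$g(p)+g(q)\ge g(\lceil (p+q)/2\rceil)+g(\lfloor (p+q)/2\rfloor)\qquad(p,q\in\mathbb Z^V).$$

**Proposition 1** ([13, Chapter 7]). *A univariate convex function of $p_i$, or of $p_i-p_j$, is L♮-convex. L♮-convexity is preserved by positive linear combinations, restriction to a box, fixing variables, substitution of $p+\alpha q$ for $q$ with $p\in\mathbb Z^V$ and $\alpha\in\mathbb Z_{>0}$, and minimization over some of the variables, provided that the result has nonempty domain and never equals $-\infty$.*

### 2.2 Black-box solvers

An algorithm knows $\operatorname{dom}g$, a prediction, and a bound $\eta$ on its error. It has unlimited computing power, but it accesses $g$ only as follows.

**Definition 1.** A *call* specifies a function $h:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ whose domain is a nonempty finite subset of $\operatorname{dom}g$. Its *label sets* and *size* are
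$$A_j=\{p_j : p\in\operatorname{dom}h\},\qquad N=\sum_{j\in V}|A_j|\ge n.$$
The answer consists of the lexicographically first minimizer $p$ of $g+h$ and the exact values $g(q)$ for all $q$ with $\|q-p\|_\infty\le N/n$.

A *$Q$-parallel algorithm* works in adaptive rounds of at most $Q$ simultaneous calls. A round costs the largest size of its calls, and the *cost* of the algorithm is the sum over rounds.

For $Q=1$, the cost is the total size of all calls. The values in an answer also supply subgradients, so the model includes cutting-plane methods. The following upper bounds are known. Appendix A recalls their derivation.

**Proposition 2** (see [13, 14]). *Given $p^\circ\in\operatorname{dom}g$ within $\ell_\infty$-distance $\eta\ge1$ of a minimizer of an L♮-convex function $g$, one can minimize $g$ with $O(n\log(1+\eta/n))$ calls of size at most $2n$.*

## 3 Lower bound and its hard instances

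We first state the main theorem. This section constructs the instances, and Section 4 analyzes calls on them.

**Theorem 1.** *There are constants $c,\mu_0>0$ with the following property. Let $n,\eta,Q$ be positive integers with $\mu=\min\{n,\eta\}\ge\mu_0$. Consider integer-valued L♮-convex functions that have a unique minimizer $p^*$ and a known domain $\{0,\dots,D\}^V$ with $D\le\eta$, so that the prediction $\hat p=0$ is feasible and has error at most $\eta$.*

*Suppose that a randomized $Q$-parallel algorithm outputs, on each such function, a point $q$ with $\|q-p^*\|_\infty<\mu/10$ with probability at least $2/3$. Then its worst-case expected cost is at least*

1. $\displaystyle \frac{c\,n\mu}{\log^2\mu\cdot\log 2Q}$, *and*
2. $\displaystyle \frac{c\,n^2\log\eta}{\log^4 n\cdot\log 2Q}$ *if $\eta\ge n$.*

To compare this with [16], suppose that a call of size $N$ is charged time $T(N)$, where $T(N)/N$ is nondecreasing. For $\eta\le n$, steepest descent takes $O(T(2n)\,\eta)$ time. By Theorem 1, every sequential algorithm takes $\Omega(T(n)\,\eta/\log^2\eta)$ time.

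### 3.1 L♮-convex functions from min–max programs

Let $E$ be a finite set with disjoint subsets $E^+$ and $E^-$. A *min–max update* is a map $\Psi:\mathbb Z^E\to\mathbb Z^E$ of the form
$$\Psi(z)_u=\begin{cases}\max\{\alpha_u,\beta_u\}&u\in E^+,\\ \min\{\alpha_u,\beta_u\}&u\in E^-,\\ z_u&\text{otherwise,}\end{cases}$$
where each $\alpha_u$ and each $\beta_u$ is a coordinate of $z$ plus an integer constant. Such a map is $1$-Lipschitz in the $\ell_\infty$-norm. Its *displacement* is
$$\operatorname{disp}(z)=\sum_{u\in E^+}(\Psi(z)_u-z_u)+\sum_{u\in E^-}(z_u-\Psi(z)_u).$$
Composition with $\Psi$ can destroy convexity, but adding the displacement restores it.

**Lemma 1.** *If $G:\mathbb Z^E\to\mathbb R$ is L♮-convex and $1$-Lipschitz in the $\ell_\infty$-norm, then $\operatorname{disp}+G\circ\Psi$ is L♮-convex.*

*Proof.* For $z,\zeta\in\mathbb Z^E$, define
$$\varphi_u(z,\zeta)=\begin{cases}\zeta_u-z_u+2(\alpha_u-\zeta_u)_++2(\beta_u-\zeta_u)_+&u\in E^+,\\ z_u-\zeta_u+2(\zeta_u-\alpha_u)_++2(\zeta_u-\beta_u)_+&u\in E^-,\\ |\zeta_u-z_u|&\text{otherwise.}\end{cases}$$
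For $u\in E^+$, checking the cases $\zeta_u\ge\Psi(z)_u$ and $\zeta_u<\Psi(z)_u$ gives $\varphi_u\ge\Psi(z)_u-z_u+|\zeta_u-\Psi(z)_u|$. The case $u\in E^-$ is symmetric. Hence
$$\sum_u\varphi_u(z,\zeta)+G(\zeta)\ \ge\ \operatorname{disp}(z)+\|\zeta-\Psi(z)\|_1+G(\zeta)\ \ge\ \operatorname{disp}(z)+G(\Psi(z)),$$
with equality at $\zeta=\Psi(z)$. By Proposition 1, the left-hand side is L♮-convex in $(z,\zeta)$, and so is its minimum over $\zeta$. ∎

### 3.2 Construction

**Parameters.** Fix integers $m$ and $P\ge1$, where $m$ is at least a sufficiently large constant and $2m\le n$. If $P>1$, we require $m=\lfloor n/2\rfloor$. Put
$$M=2m,\qquad D=M^P-1,\qquad S=mP,\qquad \Gamma=QS^2(D+1)^4.$$
The program has $S$ *steps*, grouped into $P$ *passes* of $m$ steps. Each pass determines one base-$M$ digit of every coordinate of the minimizer. If step $s$ is the $(r+1)$th step of the $u$th pass, let
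$$\Delta_s=M^{P-u},\qquad R_s=M-r,\qquad W_{s-1}=R_s\Delta_s-1.$$
Also let $W_S=0$. Then $W_0=D$ and $W_{s-1}-W_s\ge\Delta_s$, and $W_s=\Delta_s-1$ whenever $s$ ends a pass. Part 1 of Theorem 1 uses only $P=1$, where every $\Delta_s$ is $1$.

**Secrets.** Step $s$ has a random secret $\omega_s=(i_s,\sigma_s,a_s,\theta_s)$. Call a coordinate *fresh* after a step if it has not been chosen in the pass that is still in progress. All coordinates are fresh initially and at the end of each pass, and more than $n/2$ are always fresh. Given the earlier secrets, draw the following independently:

- $i_s$ uniformly from the coordinates that are fresh after step $s-1$;
- $\sigma_s$ uniformly from $\{\text{low},\text{high}\}$;
- $a_s\in\{0,\dots,R_s-1\}$ with $\Pr[a_s=a]$ proportional to $1/(a+1)$;
- $\theta_s$ uniformly from $\{1/\Gamma,2/\Gamma,\dots,1\}$.

Let $d_s=a_s$ if $\sigma_s$ is low, and $d_s=R_s-1-a_s$ if it is high. Put
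$$e^s=d_s\Delta_s\mathbf 1_{\{i_s\}},\qquad o^s=e^1+\dots+e^s,\qquad o^0=0.$$

**The program.** A state is a triple $(L,U,y)\in\mathbb Z\times\mathbb Z\times\mathbb Z^V$, and $[L,U]$ is its *window*. On input $p\in\{0,\dots,D\}^V$, the initial state is $(0,D,p)$. Let $\Phi(x)=x^2+(D^2+1)x$ on $[0,D]$, extended affinely on both sides to a convex Lipschitz function.

Step $s$ has four *stages*, each with a *charge*. Write $i=i_s$, $a=a_s$, $\Delta=\Delta_s$, and $b=(a+1)\Delta-1$.

1. **Test.** If $\sigma_s$ is low, define the *target* $I=[L+a\Delta,L+b]$ and then set $L\leftarrow\max\{L,y_i-b\}$. If it is high, define $I=[U-b,U-a\Delta]$ and then set $U\leftarrow\min\{U,y_i+b\}$. The charge is $\operatorname{dist}(y_i,I)-a\Delta$.
2. **Shift.** Set $U\leftarrow\max\{U-(W_{s-1}-W_s),L\}$, and $y_j\leftarrow\max\{y_j-e^s_j,L\}$ for all $j$. The charge is the displacement.
3. **Clip.** Set $y_j\leftarrow\min\{y_j,U\}$ for all $j$. The charge is the displacement.
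4. **Tie-break.** The state is unchanged. The charge is $(1-\theta_s)\Phi(L)+(1+\theta_s)\Phi(U)$.

A low test shrinks the window when $y_i$ is above the target, and a high test does so when $y_i$ is below it. The test charge treats the two directions equally.

Two facts follow directly from the updates.

- **(F1)** After every step, $0\le L\le y_j\le U\le D$ for all $j$. The windows are nested, and step $s$ turns a window of length $\delta$ into one of length at most $(\delta-\Delta_s)_+$.
- **(F2)** Call the state after a step *collapsed* if $L=U$. A collapsed state never changes again. The charges of each later step are $0,0,0,2\Phi(L)$, whatever its secret is.

**The objective.** Let $c_t(p)$ be the charge of the $t$th stage on input $p$, for $1\le t\le4S$. Choose an integer $B$, polynomial in $n$ and $D$ and independent of the secrets, such that $|c_t(p)|\le B$ and each charge is a $B$-Lipschitz function of the incoming state in the $\ell_\infty$-norm. Put
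$$\varepsilon=\frac1{8B\Gamma+1},\qquad \rho=\frac{2B\varepsilon}{1-\varepsilon}=\frac1{4\Gamma},$$
and define
$$g(p)=\sum_{t=1}^{4S}\varepsilon^t c_t(p)\qquad(p\in\{0,\dots,D\}^V),$$
with $g=+\infty$ elsewhere. Multiplication by $\Gamma\varepsilon^{-4S}$ gives integer values with $\operatorname{poly}(n,\log D,\log 2Q)$ bits. This rescaling does not affect the model, so we work with $g$.

**Lemma 2.** *For all secrets, $g$ is L♮-convex.*

*Proof.* Regard stage $t$ as a min–max update $\Psi_t$ on $\mathbb Z^{n+2}$ with charge $C_t$. Each $C_t$ is the displacement of $\Psi_t$ plus an L♮-convex function. For a low test, the extra term is $(L+a\Delta-y_i)_+-a\Delta$. For a high test, it is $(y_i-U+a\Delta)_+-a\Delta$. For a tie-break, it is separable convex.

Set $G_{4S+1}=0$ and $G_t=C_t+\varepsilon G_{t+1}\circ\Psi_t$. Every $G_t$ is $B/(1-\varepsilon)$-Lipschitz, so $\varepsilon G_{t+1}$ is $1$-Lipschitz. Backward induction with Lemma 1 shows that every $G_t$ is L♮-convex. Finally, $g$ is the restriction of $\varepsilon G_1(0,D,\cdot)$ to a box. ∎

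The next two lemmas are proved in Appendix B.

**Lemma 3.** *The unique minimizer of $g$ is $p^*=o^S$.*

**Lemma 4.** *Suppose that the state on input $p$ is not collapsed after step $s$. Then $[L,U]\subseteq[0,W_s]$, and $y_j=\operatorname{clip}(p_j-o^s_j,[L,U])$ for every fresh $j$.*

## 4 What a solver call reveals

Condition on $\omega_1,\dots,\omega_{s_0}$ for some $s_0<S$, and fix a call $h$ of size $N$. The call may depend on these secrets. We show that its answer typically depends on only a few more.

### 4.1 Near-optimal points

The minimizer of $g+h$ can depend on secrets far ahead, since $h$ may cancel known terms of $g$. We therefore track sets that contain it but depend only on the past. Let
$$F_t=h+\sum_{t'\le t}\varepsilon^{t'}c_{t'},\qquad X_t=\{p\in\operatorname{dom}h: F_t(p)\le\min F_t+\rho\varepsilon^t\}.$$
The set $X_{4s}$ is nonempty and is determined by $\omega_1,\dots,\omega_s$. If $p\in X_{t+1}$, then
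$$F_t(p)\le\min F_t+(2B+\rho)\varepsilon^{t+1}=\min F_t+\rho\varepsilon^t.$$
Thus
$$X_0\supseteq X_1\supseteq\dots\supseteq X_{4S}\supseteq\operatorname{argmin}(g+h).\tag{1}$$

Consider the states after step $s$ of all inputs in $X_{4s}$. Call step $s$ *closed* if they are all collapsed, *open* if they share one window of positive length, and *ambiguous* otherwise.

**Lemma 5.** *Each step $s>s_0$ is ambiguous with probability at most $1/(QS^2)$.*

*Proof.* Give each input the integer *code*
$$\Phi(U)-\Phi(L)=(D^2+1)(U-L)+(U^2-L^2),$$
where $[L,U]$ is its window after step $s$. Division by $D^2+1$ recovers $U-L$ and $U^2-L^2$. Hence code $0$ means collapse, and a nonzero code determines the window. An ambiguous step therefore has two distinct codes in $X_{4s}$.

Condition on $\omega_1,\dots,\omega_{s-1}$ and $(i_s,\sigma_s,a_s)$. For a code $x$, let $f(x)$ be the minimum of $\varepsilon^{-4s}F_{4s-1}+\Phi(L)+\Phi(U)$ over inputs in $\operatorname{dom}h$ with that code. If codes $x\ne x'$ both occur in $X_{4s}$, then
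$$|f(x)-f(x')+\theta_s(x-x')|\le\rho.$$
Since $2\rho<1/\Gamma$, at most one possible value of $\theta_s$ satisfies this. There are at most $(D+1)^4$ pairs of codes, and a union bound finishes the proof. ∎

### 4.2 Shrinking the window

Let $\delta_s$ be the common window length if step $s$ is open, and $0$ otherwise. Let $H=\sum_{v=1}^M1/v$. The following lemma is the main estimate.

**Lemma 6.** *Let $s>s_0$, and condition on secrets $\omega_1,\dots,\omega_{s-1}$ for which step $s-1$ is open. Let $k_j$ be the number of values that $y_j$ takes after that step on inputs in $X_{4s-4}$, and let $\bar k$ be the average of $k_j$ over fresh $j$. Then*
$$\mathbb E[\delta_s]\le\Bigl(1-\frac1{256\bar kH}\Bigr)\delta_{s-1}.$$

*Proof.* Condition further on $i_s=i$. By convexity of $1/k$, it suffices to prove the bound with $k=k_i$ in place of $\bar k$. Write $[L,U]$ for the common window, $\delta=U-L$, and $\Delta=\Delta_s$. If $\delta<32k\Delta$, then (F1) and (1) give $\delta_s\le(1-1/(32k))\delta$. We may thus assume $\delta\ge32k\Delta$.

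Let $Y\subseteq[L,U]$ be the set of the $k$ values of $y_i$. For $v\in Y$, let $f(v)$ be the minimum of $\varepsilon^{-(4s-3)}F_{4s-4}$ over inputs in $X_{4s-4}$ with $y_i=v$. The function $f$ does not depend on $(\sigma_s,a_s)$. If the target is $I$, every input in $X_{4s-3}$ satisfies
$$f(y_i)+\operatorname{dist}(y_i,I)\le\min_{v\in Y}\{f(v)+\operatorname{dist}(v,I)\}+\rho.\tag{2}$$

We cut $[L,U]$ into $2k$ possibly degenerate *pieces*. Call $[L,\min Y]$ *rightward* and $[\max Y,U]$ *leftward*. Next, let $v<v'$ be consecutive elements of $Y$. For a target $I\subseteq[v,v']$ with midpoint $x$,
$$\min_{w\in Y,\,w\le v}\{f(w)+\operatorname{dist}(w,I)\}-\min_{w\in Y,\,w\ge v'}\{f(w)+\operatorname{dist}(w,I)\}=2(x-x_0),$$
where $x_0$ does not depend on $I$. Put $x_1=\operatorname{clip}(x_0,[v,v'])$. Call $[v,x_1]$ leftward and $[x_1,v']$ rightward.

Since $\rho<2$, inequality (2) has the following consequence. If $[\alpha,\beta]$ is rightward and $I\subseteq[\alpha+1,\beta]$, then $y_i\ge\beta$ throughout $X_{4s-3}$. Likewise, if $[\alpha,\beta]$ is leftward and $I\subseteq[\alpha,\beta-1]$, then $y_i\le\alpha$ throughout $X_{4s-3}$.

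Take a rightward piece $[\alpha,\beta]$ of length $\lambda\ge8\Delta$. Low targets have length $\Delta-1$ and are spaced $\Delta$ apart, so at least
$$\frac{\lambda}{2\Delta}-2\ge\frac{\lambda}{4\Delta}$$
of them lie in $[\alpha+1,\alpha+\lambda/2]$. By Lemma 4, the index $a$ of such a target satisfies $(a+1)\Delta\le\delta+1\le R_s\Delta$. It is therefore a possible value of $a_s$, and
$$\Pr[\sigma_s=\text{low},\ a_s=a]\ge\frac1{2(a+1)H}\ge\frac{\Delta}{4\delta H}.$$
On this outcome, the test raises $L$ by $y_i-\max I\ge\lambda/2$ for every input in $X_{4s-3}$. By (1), $\delta-\delta_s\ge\lambda/2$. These outcomes contribute at least
$$\frac{\lambda}{4\Delta}\cdot\frac{\Delta}{4\delta H}\cdot\frac\lambda2=\frac{\lambda^2}{32\delta H}$$
to the expectation of the nonnegative variable $\delta-\delta_s$. A leftward piece gives the same bound through high targets, and different pieces use disjoint outcomes.

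Pieces shorter than $8\Delta$ have total length at most $16k\Delta\le\delta/2$. By Cauchy–Schwarz, the remaining pieces satisfy $\sum\lambda^2\ge\delta^2/(8k)$. Hence $\mathbb E[\delta-\delta_s]\ge\delta/(256kH)$. ∎

Let $\tau$ be the first step after $s_0$ that is not open, or $S$ if there is none. Put $\nu=2$ if $P=1$, and $\nu=3$ otherwise.

**Lemma 7.** *There is an absolute constant $C$ such that $\Lambda=C(N/n)\log^\nu M$ satisfies $\Pr[\tau>s_0+v\Lambda]\le2^{-v}$ for every integer $v\ge1$.*

*Proof.* For $\kappa\ge1$, define
$$K(\kappa)=1+\lceil256\kappa H\ln(2M)\rceil=O(\kappa\log^2M).$$
Suppose that $\bar k\le\kappa$ after every open step under consideration, and write $K=K(\kappa)$. Let $s>s_0$, and suppose that steps $s+1,\dots,s+K$ lie in one pass, with common value $\Delta$.

Condition on the first $s$ secrets, and let $\mathcal O$ be the event that steps $s,\dots,s+K-1$ are all open. Since $\delta_s\le W_s<M\Delta$, repeated use of Lemma 6 gives
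$$\mathbb E[\delta_{s+K-1}\mathbf 1_{\mathcal O}]\le M\Delta\,e^{-\ln(2M)}=\Delta/2.$$
By (F1), step $s+K$ can also be open only if $\delta_{s+K-1}>\Delta$. By Markov's inequality, steps $s,\dots,s+K$ are all open with conditional probability at most $1/2$.

If $P=1$ or $K\le m$, any $2K$ consecutive steps include $K$ consecutive steps of one pass. Applying the preceding bound to $v$ successive groups yields
$$\Pr[\tau>s_0+1+2Kv]\le2^{-v}.\tag{3}$$

After an open step, Lemma 4 gives $k_j\le|A_j|$ for all fresh $j$. We may therefore take $\kappa=2N/n$. This proves the lemma unless $P>1$ and $K(2N/n)>m$. That case is needed only for part 2 of Theorem 1 and is treated in Appendix C. ∎

**Lemma 8.** *If step $\tau$ is closed, the answer to the call is determined by the first $\min\{S,\tau+2\lfloor N/n\rfloor\}$ secrets.*

*Proof.* By (1), all minimizers of $g+h$ lie in $X_{4\tau}$. By (F2), the first $\tau$ secrets determine $g+h$ on this set. They therefore determine the returned point $p$.

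Let $r=\lfloor N/n\rfloor$, and let $q\in\operatorname{dom}g$ satisfy $\|q-p\|_\infty\le r$. All updates are $1$-Lipschitz, so the window of $q$ has length at most $2r$ after step $\tau$. By (F1), it collapses within $2r$ further steps, unless the program ends first. By (F2), later secrets do not affect $g(q)$. ∎

### 4.3 Proof of Theorem 1

Draw $g$ as in Section 3.2, and first fix the algorithm's random bits. We expose a growing prefix of the secrets so that it always determines the transcript.

Suppose that $s_0<S$ secrets are exposed before a round of cost $N$. For each call in the round, continue to its step $\tau$. If that step is closed, expose the prefix given by Lemma 8. Otherwise, expose all secrets. Let $s_1$ be the length of the longest of these prefixes. Every decision to stop depends only on exposed secrets, so the unexposed ones retain their conditional distribution from Section 3.2.

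By Lemma 5, the probability that some call in the round has an ambiguous step after $s_0$ is at most $1/S$. Lemma 7 and a union bound over the calls give
$$\mathbb E[s_1-s_0]\le1+\frac{2N}n+\Lambda\sum_{v\ge0}\min\{1,Q2^{-v}\}=O\Bigl(\frac Nn\log^\nu M\log 2Q\Bigr).$$
Let $s_{\rm end}$ be the number of secrets exposed at termination. Summing over rounds,
$$\mathbb E[s_{\rm end}]\le O\Bigl(\frac{\log^\nu M\log 2Q}{n}\Bigr)\cdot\mathbb E[\text{cost}].\tag{4}$$

Say that the output $q$ *succeeds* if $\|q-p^*\|_\infty<m/4$. The event $s_{\rm end}<S$, and the output on that event, are determined by the first $S-1$ secrets. Condition on those secrets and suppose that the event holds. By Lemma 3, $p^*=o^{S-1}+d_S\mathbf 1_{\{i_S\}}$. There are two cases.

- If $|q_j-o_j^{S-1}|\ge m/4$ for some $j$, success requires $i_S=j$. This has probability at most $2/n\le1/2$.
- Otherwise, success requires $d_S<m/2$. The law of $d_S$ is symmetric about $(R_S-1)/2=m/2$, so this also has probability at most $1/2$.

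Thus $\Pr[\text{success}]\le\frac12+\frac12\Pr[s_{\rm end}=S]$. This inequality and (4) remain true after averaging over the algorithm's random bits. Success probability $2/3$ forces $\mathbb E[s_{\rm end}]\ge S/3$, and hence
$$\mathbb E[\text{cost}]=\Omega\Bigl(\frac{nmP}{\log^\nu M\log 2Q}\Bigr).$$
Some instance in the support has at least this expected cost.

Take $m=\lfloor\mu/2\rfloor$, so that $m/4\ge\mu/10$. The choice $P=1$ proves part 1. If $\eta\ge n$, the choice $P=\lfloor\log\eta/\log n\rfloor$ proves part 2. In both cases $D\le\eta$. ∎

## 5 Conclusion

Steepest descent and scaling are optimal ways to use a black-box solver for warm-started L♮-convex minimization, up to a factor polylogarithmic in $\min\{n,\eta\}$. When $\eta\le n$, the linear dependence on the prediction error in [16] survives arbitrary label sets, arbitrary penalties, randomization, and polynomial parallelism.

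Our bound has two limitations. First, it charges at least $n$ for every call, so it is not a quadratic lower bound on plain evaluations. Second, it concerns general L♮-convex functions. The proof of Lemma 1 expresses our instances as convex pairwise energies with latent variables minimized out, but we prove no lower bound for explicitly given matching, matroid intersection, or pairwise energy instances. It remains open whether the bound holds for functions with polynomially bounded integer values, and which logarithmic factors are necessary.

# Appendix

## A Proof of Proposition 2

We use two known results for an L♮-convex function $g$. First, steepest descent started within $\ell_\infty$-distance $R$ of a minimizer takes at most $2R+1$ iterations [14, Theorem 1.2]. Each iteration needs two calls of size at most $2n$. Second, if $p\in\operatorname{dom}g$ and $g(p)\le g(p\pm\alpha\mathbf 1_X)$ for all $X\subseteq V$, where $\alpha$ is a positive integer, then some minimizer lies within distance $n(\alpha-1)$ of $p$ [13, Theorem 7.18].

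The first result handles $\eta\le n$. Now suppose that a minimizer is within distance $R>n$ of the current point $p$. Restrict $g$ to the box of radius $R$ around $p$, and run steepest descent on $q\mapsto g(p+\alpha q)$ with $\alpha=\lceil R/(2n)\rceil$. This takes $O(n)$ calls. By the second result, the new point is within $R/2$ of a minimizer of the restriction, which also minimizes $g$. After $O(\log(2\eta/n))$ such phases, we have $R\le n$. ∎

## B Proofs of Lemmas 3 and 4

We first show that, if $0\le t\le s\le S$ and $j$ is fresh after step $s$, then
$$0\le o_j^s-o_j^t\le W_t-W_s.\tag{5}$$
Consider a step $t'\in(t,s]$ with $i_{t'}=j$. Since $j$ is fresh, the pass containing $t'$ ends at some $t''\le s$. The contribution of this step is
$$d_{t'}\Delta_{t'}\le(R_{t'}-1)\Delta_{t'}=W_{t'-1}-W_{t''}.$$
Different such steps belong to different passes. Since $W$ is decreasing, summing proves (5).

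*Proof of Lemma 3.* Let $p^*=o^S$, which lies in the domain by (5). Say that $p$ is *on track* after step $s$ if its state is $(0,W_s,p-o^s)$. Every input is on track initially.

Suppose that $p$ is on track after step $s-1$. For either value of $\sigma_s$, the target is
$$I=[d_s\Delta_s,\ (d_s+1)\Delta_s-1].$$
The test charge is at least $-a_s\Delta_s$, with equality exactly when $y_{i_s}\in I$. If equality holds, the test leaves the state unchanged, and the shift produces $(0,W_s,p-o^s)$ at a charge independent of $p$. The clip charge is then at least $0$, with equality exactly when every coordinate of $p-o^s$ is at most $W_s$. If this equality also holds, $p$ is on track after step $s$, and its tie-break charge is independent of $p$.

The point $p^*$ attains both equalities at every step. For the first, let $s'$ end the pass containing $s$. Then
$$p^*_{i_s}-o^{s-1}_{i_s}=d_s\Delta_s+(o^S_{i_s}-o^{s'}_{i_s}),$$
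and the last term lies in $[0,W_{s'}]=[0,\Delta_s-1]$ by (5). The second equality follows directly from (5).

No other input is on track after step $S$, by (F1) and $W_S=0$. So for $p\ne p^*$, there is a first stage $t$ with $c_t(p)\ne c_t(p^*)$. It is a test or a clip, and $c_t(p)\ge c_t(p^*)+1$. Therefore
$$g(p)-g(p^*)\ge\varepsilon^t-2B\sum_{t'>t}\varepsilon^{t'}\ge(1-\rho)\varepsilon^t>0.\qquad∎$$

*Proof of Lemma 4.* Write $(L_t,U_t,y^t)$ for the state after step $t$. No state with $t\le s$ is collapsed, so each shift up to step $s$ decreases $U$ by the full amount $W_{t-1}-W_t$. Hence $U_t-W_t$ is nonincreasing for $t\le s$. In particular, $U_s\le W_s$.

Fix a fresh $j$, and put $J_t=[L_t,U_t]+o_j^t$ and $x_t=y_j^t+o_j^t$. The shift and clip stages give
$$x_0=p_j,\qquad x_t=\operatorname{clip}(x_{t-1},J_t).$$
The monotonicity of $L_t$ and of $U_t-W_t$, together with (5), gives $J_s\subseteq J_t$ for all $t\le s$. Consequently, $\operatorname{clip}(x_t,J_s)=\operatorname{clip}(x_{t-1},J_s)$ for $1\le t\le s$. Thus $x_s=\operatorname{clip}(p_j,J_s)$, as claimed. ∎

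## C Remaining case of Lemma 7

Assume $P>1$ and $K(2N/n)>m$. Then $m=\lfloor n/2\rfloor$ and $m=O((N/n)\log^2M)$.

Let step $t$ end a pass. Call a pair $(j,x)$ with $x\in A_j$ *alive* at $t$ if $x\in o_j^t+[0,W_t]$. Equivalently, $x$ agrees with $o_j^t$ in all base-$M$ digits determined so far.

In a new pass, $j$ is chosen with probability $m/n\ge2/5$. Given that it is chosen at step $s$, any particular digit has probability at most $(\sum_{a=1}^{R_s}1/a)^{-1}\le1/2$. An alive pair thus stays alive through a pass with conditional probability at most $4/5$. A pair that is not alive never becomes alive again.

Fix $v\ge1$ and let $w=\lceil4(\log_2N+v+1)\rceil$. If fewer than $w$ complete passes follow step $s_0$, then $\tau\le S\le s_0+m(w+1)$. Otherwise, let $t\le s_0+m(w+1)$ be the end of the $w$th such pass. Some pair is alive at $t$ with probability at most $N(4/5)^w\le2^{-v-1}$.

Condition on the first $t$ secrets, and suppose that no pair is alive. Let $s\ge t$ be an open step and let $j$ be fresh after it. By (5),
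$$o_j^s+[0,W_s]\subseteq o_j^t+[0,W_t],$$
so this interval contains no element of $A_j$. Lemma 4 now gives $y_j\in\{L,U\}$, and hence $\bar k\le2$. Since $m$ is sufficiently large, $K(2)\le m$. The argument for (3), started at $t$, shows that $\tau>t+1+2K(2)(v+1)$ has conditional probability at most $2^{-v-1}$.

With probability at least $1-2^{-v}$, we therefore have
$$\tau-s_0=O\bigl(m(\log N+v)\bigr)=O(v\,m\log N).$$
Finally, $\ln N\le3\ln n+N/n^3$ implies $m\log N=O((N/n)\log^3M)$. This completes the proof of Lemma 7. ∎
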